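# Signed Simulation for Inventory Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madeka et al. train and backtest inventory policies by replaying historical data. When stock-outs censor that data, their guarantee assumes an imputation model that is accurate in total variation. We show that no such model exists in general once conversion rates are product-specific and unknown. We then show that none is needed: giving each simulated history a weight, which may be negative, allows every policy to be backtested, even under unknown and confounded logging. Suppose the logs reveal a fraction $\rho$ of each product's outcomes, and the hidden laws are described by $k$ probabilities. The number of products $N^*$ needed for error $\epsilon$ satisfies

$$\log N^*\asymp\frac{\log(1/\epsilon)+k(1-\rho)^2}{\rho},$$

and for fixed $k$ and $\rho$ it is $\epsilon^{-2/\rho}$ up to logarithmic factors. For general outcome spaces, we turn any forecaster whose cumulative error has an exponential moment into a backtest with polynomial sample complexity.

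**Keywords:** reinforcement learning, inventory control, censored demand, off-policy evaluation

## 1 Introduction

Most of the randomness in an inventory system does not depend on the retailer's orders. Madeka et al. [18] used this fact to treat each product's history as a sample path on which any policy can be run. With $N$ fully observed products, all policies in a finite class $\Theta$ can be evaluated at the supervised learning rate $(\log|\Theta|/N)^{1/2}$.

Real histories have gaps. A customer who views an unavailable product reveals no purchase decision, and a week without an order reveals no lead time. In [18] the missing demand is filled in from page views, called glance views, and a product-specific conversion rate. Theorem 3 of [18] covers probabilistic imputation, at the cost of an additive term $\epsilon_{\rm sup}$: the total variation error in the law of the entire missing trajectory. That theorem gives no way to make $\epsilon_{\rm sup}$ small.

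The obstacle is that products differ. A larger catalog brings more unknown conversion rates, and need not bring information about any one of them. It is therefore unclear whether censored history supports backtesting at all.

We show that it does, and we determine the cost. If each product has one conversion rate and is in stock for a fraction $\rho$ of sufficiently many views, the optimal error is, up to logarithms,

$$\left(\frac{\log|\Theta|}{N}\right)^{\rho/2}.$$

Thus the in-stock rate appears in the exponent.

**Our contributions.**

1. Every imputation procedure has a worst-case bias that does not vanish with $N$ (Theorem 1).
2. Signed weights reduce censored backtesting to supervised forecasting, with no requirement that the forecast be accurate in total variation (Theorem 2).
3. For finite outcome spaces, an explicit signed simulator needs no forecaster. It is optimal simultaneously in accuracy, coverage and dimension, up to a constant factor in $\log N$ (Theorems 3 and 4). Its exponent $\rho/2$ is exact, even for learning newsvendor orders (Theorem 5).
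4. The method extends to populations of unrelated Markov decision processes (MDPs), where the ratio of target visits to logged visits becomes the exponent (Corollary 1).

**Organization.** Sections 3 and 4 define the model and the simulators. Section 5 proves the upper bounds and Section 6 the lower bounds. Appendix A contains the analytic estimates.

## 2 Related Work

Replay guarantees for exogenous processes appear in [18, 23]. Andaz et al. [1] extend the accurate-forecast assumption to unobserved vendor supply. Offline learning from censored sales is studied in [11] for one period, and in [4, 9, 21] for several. Those works require historical stock levels that cover the relevant demands, or quantify what remains unidentified. We use glance views, and allow each product its own unknown law.

Off-policy evaluation with a persistent hidden context is studied in [13, 15] for finitely many contexts. Our coverage condition is of a different kind. It permits a continuum of contexts with no separation between them.

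Sample amplification [2] turns $m$ draws into $n>m$ draws without weights, in one version by mixing real and synthetic draws. For $k$ outcome values it is limited to $n-m=O(m/\sqrt k)$. Theorem 4 gives the cost of going past this limit with signed weights.

Extrapolating counts goes back to Good and Toulmin [8]. Sharp exponents for particular functionals, such as the number of unseen species, were obtained by complex analysis in [19, 20]. We borrow from these papers and [12] the use of generating functions, interpolation across a strip, and duality.

The exponent $\rho/2$ also has a precedent in scalar Gaussian deconvolution, where Gaussian-smoothed targets admit polynomial rates [16]. Faridani [7] uses this to estimate the power of enlarged experiments. Our bounds hold for exact discrete data and all bounded functions of the history, and they track the dimension.

Extrapolating a simulator in a noise parameter is the idea behind SIMEX [5]. Sampling from a signed measure is standard in quantum error mitigation [24]. Other borrowed tools are credited where they are used.

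## 3 Problem Formulation

### 3.1 Mathematical Notation

For a complex measure or sequence, $\|\cdot\|_1$ is its total absolute mass. We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For $\lambda\in[0,\infty)^k$, $\mathrm{Poi}(\lambda)$ is the product of Poisson laws. The letter $C$ denotes an absolute constant that may change between occurrences. All spaces are standard Borel.

### 3.2 Construction of the Decision Process

**External processes:** There are $N$ independent products, not necessarily identically distributed. We omit the product index $i$ when possible. A product has:

- an observed context $X$, containing glance views, prices, costs and any other uncensored data;
- hidden laws $P=(P_1,\dots,P_S)$ on outcome spaces $\mathcal Y_1,\dots,\mathcal Y_S$;
- hidden information $U$, used by whoever managed the product in the past.

The joint law of $(X,P,U)$ is arbitrary. Given these variables, the outcomes $\xi_{j,1},\xi_{j,2},\dots$ of *stream* $j$ have law $P_j$, and all outcomes are independent. The context specifies the number $n_j$ of outcomes needed from each stream and where they are used. The *complete history* is

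$$H=\big(X,(\xi_{j,r})_{j\le S,\ r\le n_j}\big).$$

**Illustrative Example: Glance Views.** Take one binary stream with one outcome per glance view. Its mean $q$ is the conversion rate, and demand $D_t$ is the sum of the outcomes in week $t$. Because views are arbitrary, demand may be correlated and nonstationary.

Separate streams allow separate conversion rates for different prices, seasons or weeks. A further stream can hold the lead times $v_t$, so that orders may cross.

**Control processes:** A policy $\theta\in\Theta$ chooses an order $a_t$ from the product's past. Negative orders are returns. Inventory and reward follow the lost-sales equations

$$I_{t-}=I_{t-1}+\sum_{u<t}a_u\mathbb 1\{v_u=t-u\},\qquad I_t=(I_{t-}-D_t)^+,\qquad R_t=p_t\min(D_t,I_{t-})-c_ta_t .$$

### 3.3 Objective Function

The total reward $\sum_{t\le T}\gamma^tR_t$ is a known function $f_\theta(H)$. As in [18] it is bounded, and we rescale it to $[-1,1]$. The upper bounds use nothing else about the dynamics. For any $f$ with $|f|\le1$, set

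$$J(f)=\frac1N\sum_{i=1}^N\mathbb E f(H^i),\qquad J(\theta)=J(f_\theta).$$

To *backtest* a finite class $\Theta$ is to estimate all the values $J(\theta)$. If the error is at most $\epsilon$, the policy with the best estimate is within $2\epsilon$ of the best in $\Theta$.

## 4 Re-using Censored Data

### 4.1 Logs and Coverage

A *log* contains $X$ and some of the outcomes, revealed one at a time. The choice of the next outcome, or the decision to stop, may be any function of $(X,P,U)$ and the outcomes already revealed. This includes stock-outs caused by earlier sales and a manager who knows $P$. The rule is unknown to us.

Fix $\rho\in(0,1)$ and an integer $m_0\ge2$, and put

$$m_j=\min\{n_j,\ \max(\lceil\rho n_j\rceil,m_0)\}.$$

A product is *covered* if its log has at least $m_j$ outcomes from every stream $j$. Let $\eta$ be the probability of not being covered, averaged over products. Call a stream *censored* if $m_j<n_j$. A censored stream has $m_j\ge\max(\rho n_j,m_0)$.

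In the example, coverage means an in-stock rate of at least $\rho$ and, unless nothing was lost, at least $m_0$ in-stock views. Whole weeks may be out of stock.

**Illustrative Example: The Split Instance.** Our negative results use binary streams of length $n$ whose first $m=\lceil\rho n\rceil$ outcomes are revealed. This occurs when a product is available for $m$ views and is then withdrawn. Here $\eta=0$ as soon as $m\ge m_0$.

### 4.2 The Limits of Imputation

Consider the split instance with one stream, and let $D^i$ be the total demand for product $i$.

**Theorem 1.** *For each $\rho\in(0,1)$ there are $\kappa>0$ and $n_0$ with the following property. Take $n\ge n_0$, any $N$, and any randomized map from the $N$ logs to imputed demands $\tilde D^1,\dots,\tilde D^N$. There are fixed conversion rates $q^i$ and stock levels $y^i$ such that*

$$\Big|\frac1N\sum_i\big(\mathbb P(\tilde D^i>y^i)-\mathbb P(D^i>y^i)\big)\Big|\ge\kappa .$$

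**Proof:** Draw the $q^i$ independently and uniformly from $[0,1]$. Define

$$B(q)=\big((nq-\sqrt n/2)^+,\ nq+\sqrt n/2\big],\qquad z_q=\frac1{2\sqrt{q(1-q)}} .$$

With $\Phi$ the normal distribution function, the central limit theorem gives $\mathbb P(D^i\in B(q^i))\to\int_0^1(2\Phi(z_q)-1)\,dq$.

Given all the logs and the imputed values, $q^i$ has the Beta posterior determined by its own log. The event $\tilde D^i\in B(q^i)$ confines $q^i$ to a known interval of length $n^{-1/2}$. The Beta posterior is asymptotically normal with variance $q^i(1-q^i)/m$. Hence

$$\mathbb P(\tilde D^i\in B(q^i))\le\int_0^1(2\Phi(\sqrt\rho\, z_q)-1)\,dq+o(1),$$

where the remainder depends on neither $N$ nor the procedure.

For large $n$ the two probabilities therefore differ by at least some $2\kappa>0$. The same holds, on average over $i$, for some fixed choice of the $q^i$. The indicator of $B(q^i)$ is a difference of two tail indicators, so either the left endpoints or the right endpoints serve as the $y^i$. $\blacksquare$

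Consequently, no procedure can guarantee Assumption 2 of [18] with $\epsilon_{\rm sup}<\kappa$ over all conversion rates. The biased quantity also matters for training, since the stock-out probability is the derivative of expected sales with respect to stock.

### 4.3 Signed Simulators

An *ideal log* consists of $X$ and $m_j$ independent draws from each $P_j$. A *signed simulator* is a randomized map from an ideal log to a complete history $\tilde H$ and a real weight $W$. It has *size* $M$ and *bias* $\beta$ if $|W|\le M$ and

$$\Big|\frac1N\sum_i\mathbb E[W^if(\tilde H^i)]-J(f)\Big|\le\beta\qquad\text{for all }|f|\le1 .$$

> **Algorithm 1: Signed backtest**
>
> 1. For each covered product, run the simulator on $X$ and the first $m_j$ revealed outcomes of each stream.
> 2. Give every other product weight zero.
> 3. Return $\hat J(\theta)=\frac1N\sum_iW^if_\theta(\tilde H^i)$.

The weighted histories do not depend on $\theta$. They can be generated once, and the DirectBackprop algorithm of [18] can differentiate through them as before.

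**Lemma 1.** *Let $\Delta_N=\eta+\sqrt{2\log(2|\Theta|/\delta)/N}$. With probability at least $1-\delta$,*

$$\max_{\theta\in\Theta}|\hat J(\theta)-J(\theta)|\le\beta+M\Delta_N .$$

**Proof:** Given $(X,P,U)$ and everything revealed so far, the next outcome revealed from stream $j$ has law $P_j$. The law of the log is thus unchanged if we draw independent sequences from the $P_j$ in advance and read each one in order.

The first $m_j$ terms of these sequences form an ideal log. On the coverage event, this is the input used by Algorithm 1. Setting the weight to zero elsewhere moves the mean by at most $M\eta$. Hoeffding's inequality and a union bound over $\Theta$ give the remaining term. $\blacksquare$

## 5 Learnability from Censored History

Both simulators below copy the uncensored streams unchanged. We use two Chernoff bounds. A binomial or Poisson variable with mean at most $(1-\tau)x$ exceeds $x$ with probability at most $e^{-\tau^2x/2}$. For $\tau\le1/2$, a Poisson variable with mean $(1+\tau)x$ falls below $x$ with probability at most $e^{-\tau^2x/3}$.

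### 5.1 General Outcome Case

A *forecaster* sees $X$ and the first $\lfloor m_j/2\rfloor$ outcomes of each stream in an ideal log, and returns laws $\hat P_j$. It may have been trained on other data. Its cumulative error is

$$\mathcal L=\sum_{j\text{ censored}}n_j\,\mathsf h^2(P_j,\hat P_j).$$

**Assumption 1 (Bounded Forecast Error).** *For known $a>0$ and $b\ge0$, we have $\frac1N\sum_i\mathbb E\,e^{a\mathcal L^i}\le e^b$.*

This allows the forecast trajectory to be at total variation distance close to one from the truth. Define

$$x_0=2\arccos\rho^{3/2},\qquad y_0=\operatorname{arsinh}\sqrt{2a},\qquad \alpha=\frac2\pi\arcsin\frac{\sinh\big(\pi(\pi-x_0)/(4y_0)\big)}{\sinh\big(\pi(\pi+x_0)/(4y_0)\big)} .$$

Then $0<\alpha<1$, and $\alpha\to1$ as $\rho\to1$.

**Theorem 2.** *Let $\eta_0=Se^{-(1-\rho)^2m_0/4}$. Under Assumption 1 there is a signed simulator for which, with probability at least $1-\delta$,*

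$$\max_{\theta\in\Theta}|\hat J(\theta)-J(\theta)|\le2e^{(1-\alpha)b}(\Delta_N+\eta_0)^\alpha .$$

**Proof:** We mix real outcomes into the forecast, and then extrapolate to the point where all outcomes are real.

*Step 1: Mixed histories.* In each censored stream, keep the outcomes shown to the forecaster. There remain $n_j'=n_j-\lfloor m_j/2\rfloor$ positions and $m_j'=\lceil m_j/2\rceil$ unused outcomes. Fill each position independently, using the next unused outcome with probability $z$ and a draw from $\hat P_j$ otherwise.

We have $m_j'/n_j'\ge\rho/(2-\rho)\ge\rho^2$. For $z\le\rho^3$, the expected number of real outcomes requested is thus at most $\rho m_j'$. The probability that some stream runs out is at most $\eta_0$.

With unlimited real outcomes, the filled positions would have conditional law

$$\bigotimes_j\big(zP_j+(1-z)\hat P_j\big)^{\otimes n_j'} .\tag{1}$$

Fix $|f|\le1$. Let $F(z)$ be its integral against (1), averaged over the remaining variables and the products. Then $F(1)=J(f)$.

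*Step 2: A bound for complex $z$.* Let $p,\hat p$ be densities of $P_j,\hat P_j$, and put $\sigma_\pm=(\sqrt p\pm\sqrt{\hat p})/2$. For $z=\cos^2(x/2)$ with $x$ complex,

$$zp+(1-z)\hat p=(\sigma_++e^{\mathrm ix}\sigma_-)(\sigma_++e^{-\mathrm ix}\sigma_-).$$

Here $\int\sigma_+\sigma_-=0$, $\int\sigma_-^2=\mathsf h^2/4$ and $\int\sigma_+^2=1-\mathsf h^2/4$. With $y=\operatorname{Im}x$, Cauchy–Schwarz gives

$$\|zP_j+(1-z)\hat P_j\|_1^2\le\Big(1+\tfrac{\mathsf h^2}4(e^{2y}-1)\Big)\Big(1+\tfrac{\mathsf h^2}4(e^{-2y}-1)\Big)\le e^{\mathsf h^2\sinh^2y}.$$

On the strip $\Omega=\{|\operatorname{Im}x|<y_0\}$, the measure (1) therefore has norm at most $e^{a\mathcal L}$. By dominated convergence, $x\mapsto F(\cos^2(x/2))$ is holomorphic on $\Omega$ and bounded by $e^b$. We can simulate it for $x\in[x_0,\pi]$, and we want its value at $0$.

*Step 3: Extrapolation.* We use the two-constants theorem with the harmonic measure of a radial slit [22, Chapter 4]. Suppose $G$ is holomorphic on $\{|w|<r_2\}$, with $|G|\le B$ throughout and $|G|\le A\le B$ on $[r_1,r_2)$. Then

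$$|G(0)|\le A^{\omega}B^{1-\omega},\qquad\omega=\frac2\pi\arcsin\frac{r_2-r_1}{r_2+r_1}.$$

The map $x\mapsto\tanh(\pi x/(4y_0))$ sends $\Omega$ onto the unit disc. It sends $[x_0,\pi]$ to an interval $[r_1,r_2]$ with $\omega=\alpha$. So for every bounded holomorphic $G$ on $\Omega$ and every $t>0$,

$$|G(0)|\le t^{1-\alpha}\sup_{[x_0,\pi]}|G|+t^{-\alpha}\sup_\Omega|G| .$$

The right side is the restriction of a norm on $C[x_0,\pi]\oplus H^\infty(\Omega)$ to the pairs $(G|_{[x_0,\pi]},G)$. By the Hahn–Banach and Riesz theorems, there is a single measure $\nu$ on $[x_0,\pi]$ such that

$$\|\nu\|_1\le t^{1-\alpha},\qquad\Big|G(0)-\int G\,d\nu\Big|\le t^{-\alpha}\sup_\Omega|G|\quad\text{for all such }G.$$

Our functions are real on the real axis, so we may replace $\nu$ by its real part.

The simulator draws $x$ from $|\nu|/\|\nu\|_1$ and runs Step 1 with $z=\cos^2(x/2)$. The weight is $\|\nu\|_1$ times the sign of $\nu$ at $x$, or zero if a stream runs out. The size is at most $t^{1-\alpha}$, and the bias is at most $e^bt^{-\alpha}+t^{1-\alpha}\eta_0$. Apply Lemma 1 with $t=e^b/(\Delta_N+\eta_0)$. $\blacksquare$

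**Illustrative Example: Finitely Many Product Types.** Suppose $P$ lies in a known finite set $\mathcal M$. By Markov's inequality for the square root of the likelihood ratio, maximum likelihood selects $Q\in\mathcal M$ with probability at most $\exp(-\frac12\sum_j\lfloor m_j/2\rfloor\mathsf h^2(P_j,Q_j))$.

Censored streams have $\lfloor m_j/2\rfloor\ge\rho n_j/3$, so Assumption 1 holds with $a=\rho/6$ and $e^b=|\mathcal M|$. For fixed $\rho$, the sample complexity is polynomial in $|\mathcal M|/\epsilon$, however close the types are to one another.

### 5.2 Finite Outcome Case

Now let $k=\sum_j|\mathcal Y_j|$ be finite. One conversion rate per product gives $k=2$. No forecaster is needed in this case. The main tool is the following result, proved in Appendix A.

**Proposition 1.** *Let $0<r<1$, $0<\epsilon\le1/16$ and $\ell=\log(1/\epsilon)$. There is a real kernel $A$ on $\mathbb Z_{\ge0}^k$ such that*

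$$\sup_Z\|A(Z,\cdot)\|_1\le M,\qquad\sup_{\lambda\in[0,\infty)^k}\big\|\mathbb E_{Z\sim\mathrm{Poi}(r\lambda)}A(Z,\cdot)-\mathrm{Poi}(\lambda)\big\|_1\le\epsilon ,$$

*and $\log(M/\epsilon)\le(\ell+Ck\log(2+\ell/k))/r$. If $r\ge0.99$, there is also such a kernel with $\log(M/\epsilon)\le C(\ell+k(1-r)^2)$.*

**Theorem 3.** *Let $0<\epsilon\le1/16$, $\ell=\log(1/\epsilon)$ and*

$$\Psi=\min\big\{\ell+Ck\log(2+\ell/k),\ \ C\big(\ell+k(1-\rho)^2\big)\big\}.$$

*Suppose that*

$$m_0\ge C(k+\ell)^3/\rho,\qquad\eta\le e^{-\Psi/\rho},\qquad N\ge e^{2\Psi/\rho}\log(2|\Theta|/\delta).$$

*Then there is a signed simulator for which $\max_\theta|\hat J(\theta)-J(\theta)|\le\epsilon$ with probability at least $1-\delta$.*

**Proof:** Set $\tau=10^{-3}/(k+\ell)$ and $r=\rho(1-\tau)/(1+\tau)$. Take the best available kernel from Proposition 1 at accuracy $\epsilon/4$.

We have $1/r\le(1+3\tau)/\rho$ and $1-r\le1-\rho+2\tau$. If $\rho\ge0.995$, both kernels are available. Otherwise $k\le Ck(1-\rho)^2$, and the first bound implies the second. In either case, for suitable constants,

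$$5M/\epsilon\le e^{\Psi/\rho},\qquad\log M\le C(k+\ell)/\rho .\tag{2}$$

The simulator has three steps.

1. For each censored stream, draw $N_j\sim\mathrm{Poi}((1-\tau)m_j)$. Count each value among its first $N_j$ outcomes. Let $Z$ collect these counts, with zeros for the uncensored streams.
2. Draw $L$ with probability proportional to $|A(Z,L)|$. Set $W=\|A(Z,\cdot)\|_1\operatorname{sign}A(Z,L)$.
3. For each censored stream, arrange outcomes with the counts given by $L$ in uniformly random order, and keep the first $n_j$.

Set $W=0$ if Step 1 or Step 3 runs out of outcomes.

Condition on $(X,P)$. Put $\lambda_{j,y}=(1+\tau)m_jP_j(y)/\rho$ for censored streams, and zero for the others. With unlimited outcomes, Step 1 gives $Z\sim\mathrm{Poi}(r\lambda)$. It runs out with probability at most $ke^{-\tau^2m_0/2}$.

If $L\sim\mathrm{Poi}(\lambda)$, Step 3 runs out with probability at most $ke^{-\tau^2m_0/3}$, because $m_j/\rho\ge n_j$. Otherwise it returns independent draws from the $P_j$. The bias is therefore at most

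$$\epsilon/4+(M+1)ke^{-\tau^2m_0/3}\le\epsilon/2,$$

by (2) and the condition on $m_0$. Finally $M\Delta_N\le(1+\sqrt2)Me^{-\Psi/\rho}\le\epsilon/2$, and Lemma 1 applies. $\blacksquare$

For given $k$, the bound depends on neither the horizon nor the number of views.

### 5.3 Processes That Are Not Exogenous

Suppose each of $N$ independent units is its own MDP, with common finite sets of states, actions and rewards and an observed initial state. The logging policy may depend on the unit's unknown dynamics. Candidate policies may depend on the whole past, and their returns lie in $[-1,1]$.

**Corollary 1.** *Fix these finite sets and a number $K>1$. Suppose each candidate policy visits every state-action pair $j$ at most a known number $n_j$ of times, except with probability $\epsilon$. Suppose every log visits each $j$ at least $\max(n_j/K,m_0)$ times, with $m_0$ as in Theorem 3 for $\rho=1/K$. Then*

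$$\epsilon^{-2K}\operatorname{polylog}(1/\epsilon)\log(2|\Theta|/\delta)$$

*units suffice to evaluate all candidates within $2\epsilon$, with probability at least $1-\delta$.*

**Proof:** Let stream $j$ list the rewards and next states at successive visits to $j$. Let $f_\theta$ be the return, set to zero if some $n_j$ is exceeded, and averaged over the policy's own randomness. The truncation changes the value by at most $\epsilon$. Apply Theorem 3. $\blacksquare$

## 6 Lower Bounds

### 6.1 Backtesting

Let $N^*$ be the least $N$ for which some $m_0$ and some estimator have the following guarantee. On every instance with $\sum_j|\mathcal Y_j|\le k$ and $\eta=0$, and for every $|f|\le1$, the estimate is within $\epsilon$ of $J(f)$ with probability at least $2/3$. The estimator is arbitrary and may depend on $f$.

The test functions below depend only on purchase counts. Up to rescaling, each is the reward of an inventory policy. That policy stays in stock, reads the counts, and holds $(1+f)/2$ units for one final customer who pays price one. All other prices and costs are zero.

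We need a known eigenvalue computation [6], whose proof is recalled in Appendix A. Let $\phi$ be uniform on $[0,\pi]$, let $q=\sin^2(\phi/2)$, and let $B_m\sim\mathrm{Bin}(m,q)$.

**Lemma 2.** *For an integer $d\ge1$, the variable $r_m=\mathbb E[\cos d\phi\mid B_m]$ satisfies*

$$2\,\mathbb E r_m^2=\Lambda_{m,d}:=\prod_{t=0}^{d-1}\frac{m-t}{m+1+t}\le e^{-2d^2/(2m+1)} .$$

Let $\mu_\pm$ give $\phi$ the density $1\pm\cos d\phi$ relative to the uniform law. In the split instance, one log then has likelihood ratio $1\pm r_m$. The Hellinger affinity of the two laws is $\mathbb E\sqrt{1-r_m^2}\ge1-\Lambda_{m,d}/2$. For $N$ independent logs it follows that

$$\mathrm{TV}^2\le1-(1-\Lambda_{m,d}/2)^{2N}\le N\Lambda_{m,d}.\tag{3}$$

**Theorem 4.** *For all $k\ge2$, $0<\rho<1$ and $0<\epsilon\le1/16$, with $\ell=\log(1/\epsilon)$,*

$$\frac{\ell+k(1-\rho)^2}{C\rho}\le\log N^*\le C\,\frac{\ell+k(1-\rho)^2}{\rho},$$

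*and*

$$\tfrac1{16}(2\epsilon)^{-2/\rho}\le N^*\le\epsilon^{-2/\rho}(2+\ell/k)^{Ck/\rho}.$$

**Proof:** The upper bounds follow from Theorem 3. For the lower bounds we use split instances with identically distributed products and $n$ arbitrarily large, so that any $m_0$ is met. If two populations have values $J(f)$ more than $2\epsilon$ apart, a valid estimator forces the laws of their $N$ logs to have $\mathrm{TV}\ge1/3$.

*Step 1: Accuracy.* Use one stream and the populations $\mu_\pm$ with $d=\lceil\sqrt{(m+1/2)\log(16N)}\rceil$. By (3), $\mathrm{TV}\le1/4$.

Let $\hat\phi=2\arcsin\sqrt{B_n/n}$ and $f=\cos d\hat\phi$. With expectations under uniform $\phi$,

$$J_+(f)-J_-(f)=2\,\mathbb E[\cos d\phi\cos d\hat\phi]=\operatorname{Re}\mathbb E\big[(1+e^{2\mathrm id\phi})e^{\mathrm id(\hat\phi-\phi)}\big].$$

For each $\phi\in(0,\pi)$, the variable $\sqrt n(\hat\phi-\phi)$ is asymptotically standard normal, and $d^2/n\to\rho\log(16N)$. Hence $\mathbb E[e^{\mathrm id(\hat\phi-\phi)}\mid\phi]\to(16N)^{-\rho/2}$.

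Since $\mathbb Ee^{2\mathrm id\phi}=0$, dominated convergence shows that the gap has the same limit. A valid estimator therefore requires $N\ge(2\epsilon)^{-2/\rho}/16$. In particular,

$$\log N^*\ge\ell/(2\rho)\ge1/\rho .\tag{4}$$

*Step 2: Dimension.* We use a random code and the soft-covering argument of [10]. Take $S=\lfloor k/2\rfloor$ streams. A word $w\in\{0,1\}^S$ gives stream $j$ the conversion rate $w_j\bar q$, where $(1-\bar q)^n=1/2$.

Let $Y_j$ indicate a purchase in the complete stream, and let $Y_j'$ indicate one in its logged part. The vector $Y'$ is sufficient for $w$ in the log. Given $w_j=1$, these indicators have means $1/2$ and $1-2^{-m/n}$.

For a uniform bit and an indicator with conditional mean $u$, the mutual information has derivative $\frac12\log\frac{2-u}{1-u}\ge\frac12\log2$ in $u$. The mutual informations $I$ of $Y_j$ and $I'$ of $Y_j'$ therefore satisfy $g:=I-I'\in[(1-\rho)/10,\,1]$ for large $n$.

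Let $\imath(w;Y)=\log(\mathbb P(Y\mid w)/\mathbb P(Y))$ for uniform $w$, and define $\imath'(w;Y')$ likewise. Each is a sum of $S$ independent terms in $[\log\frac23,\log2]$. By Hoeffding's inequality, each deviates from its mean by $Sg/4$ in a given direction with probability at most $\varpi=e^{-Sg^2/10}$.

Draw $K=\lceil e^{S(I+I')/2}\rceil$ independent uniform codewords. Population 0 draws $w$ uniformly from the cube, and population 1 draws it from the codewords. Let $f$ indicate that some codeword has $\imath(w;Y)>S(I-g/4)$. On average over the code:

- Under population 1, $\mathbb P(f=0)\le\varpi$.
- Under population 0, Markov's inequality gives $\mathbb P(f=1)\le Ke^{-S(I-g/4)}\le2\varpi$.
- The two laws of one log have $\mathrm{TV}\le2\varpi$.

For the last claim, the likelihood ratio is the average of $e^{\imath'(w;Y')}$ over the codewords. Split each term according to whether $\imath'\le S(I'+g/4)$. The variance bound for the lower parts contributes at most $\frac12(e^{S(I'+g/4)}/K)^{1/2}\le\varpi$ to $\mathrm{TV}$. The upper parts contribute at most their mean, which is at most $\varpi$.

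So for some code the three quantities sum to at most $5\varpi$. If $5\varpi\le1/2$, the values of $J(f)$ differ by at least $1/2$, and a valid estimator needs $5N\varpi\ge1/3$. Otherwise that inequality is trivial. Thus

$$N^*\ge\tfrac1{15}e^{S(1-\rho)^2/1000}.\tag{5}$$

*Step 3: Dimension at low coverage.* Let $\rho\le10^{-3}$, $S\ge100$ and $d=\lfloor\sqrt n/4\rfloor$. Independently for each stream, encode a bit $w_j$ by drawing $\phi$ uniformly from $\{(2t+w_j)\pi/d:0\le t<d\}$ and setting $q=\sin^2(\phi/2)$.

The complete stream reveals the bit. Reflect $\phi$ into $[0,\pi]$, which preserves both $q$ and the parity of $d\phi/\pi$. Bernoulli laws at angles $\phi,\phi'$ have Kullback–Leibler divergence at least $-2\log\cos\frac{\phi-\phi'}2\ge(\phi-\phi')^2/4$. By Chernoff's bound, rounding $\hat\phi$ to a multiple of $\pi/d$ recovers $w_j$ except with probability $2e^{-\pi^2}<10^{-3}$.

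The log hides the bit. Let $Q_0,Q_1$ be the two laws of a logged stream. For any statistic of that stream bounded by one, its conditional mean is an even trigonometric polynomial $\sum_tu_te^{\mathrm it\phi}$. Lemma 2 and Cauchy–Schwarz give $|u_t|\le e^{-t^2/(2m+1)}$. Its means under $Q_0$ and $Q_1$ differ by $2\sum_{t\text{ odd}}u_{td}$. For large $n$ we conclude that

$$\zeta:=\mathrm{TV}(Q_0,Q_1)\le2\sum_{t\ge1}e^{-t^2d^2/(2m+1)}\le4e^{-1/(33\rho)} .$$

At most $2^{0.47S}$ words have weight at most $S/10$. A union bound over a random generator matrix therefore gives a subspace $V\subset\mathbb F_2^S$ of dimension $\lfloor S/2\rfloor$ whose nonzero words all have larger weight. Let population 0 draw $w$ uniformly from the cube, and population 1 uniformly from $V^\perp$.

Write $Q_{w_j}=\frac12(Q_0+Q_1)+(-1)^{w_j}\frac12(Q_0-Q_1)$ and expand the product over streams. In the difference between the populations, only the terms indexed by $V\setminus\{0\}$ survive. Hence the two laws of one log have

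$$\mathrm{TV}\le2^S\zeta^{S/10}\le e^{-S/(500\rho)} .$$

Let $f$ indicate that the decoded word is within Hamming distance $S/20$ of $V^\perp$. More than $S/20$ decoding errors occur with probability at most $0.02$. So $J(f)\ge0.98$ under population 1, while $J(f)\le0.02+2^{0.47S-\lfloor S/2\rfloor}\le0.2$ under population 0. Thus

$$N^*\ge\tfrac13e^{S/(500\rho)} .\tag{6}$$

For $\rho>10^{-3}$, combine (4) and (5). For $\rho\le10^{-3}$, combine (4) and (6) if $k\ge200$, and use (4) alone otherwise. $\blacksquare$

Theorem 4 also gives the cost of letting conversion rates change arbitrarily from week to week, with coverage $\rho$ in each week. Then $k=2T$. At fixed accuracy, polynomially many products in $T$ suffice exactly when $1-\rho=O(\sqrt{\log T/T})$.

Step 2 uses only $2^S$ product types. An exponential dependence on $b$ in Theorem 2 is therefore necessary.

### 6.2 Policy Learning

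The exponent is not an artifact of oscillating test functions. Consider the one-stream split instance with $K$ observable categories of $N'=N/K$ products each. Conversion rates are identically distributed within each category.

A policy stocks $x$ units for each product in a category and earns $\min(D,x)-cx$. The class $\Theta=\{0,\dots,n\}^K$ contains an optimal policy.

**Theorem 5.** *Suppose $m<n$ and $n\ge\log(16N')$. There is a cost $c\in[0,1]$ such that every learner, on some population, falls short of the optimal expected profit per product by at least*

$$\frac1{Cn^{3/2}}\left(\frac KN\right)^{\rho/2}.$$

**Proof:** Let $d$ be the least integer with $\Lambda_{m,d}\le1/(16N')$, so that $1\le d\le m+1\le n$. Put $\rho'=(2m+1)/(2n+1)\le\rho+3/(2n)$. We have

$$-\log\Lambda_{m,d-1}=2\sum_{t<d-1}\operatorname{artanh}\frac{2t+1}{2m+1}.$$

Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $\Lambda_{n,d-1}\ge\Lambda_{m,d-1}^{\rho'}$. Therefore

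$$\Lambda_{n,d}\ge\frac{\Lambda_{n,d-1}}{2n}\ge\frac{(16N')^{-\rho'}}{2n}\ge\frac{(N')^{-\rho}}{Cn}.$$

By Lemma 2, $|r_n|\ge\sqrt{\Lambda_{n,d}/2}$ at some value $l$ of $D=B_n$. Under uniform $\phi$, that value has probability $\binom{2l}l\binom{2n-2l}{n-l}4^{-n}\ge1/(2n)$. A point probability is a difference of two tail probabilities. So for some integer $0\le y<n$,

$$g:=\big|\mathbb P_{\mu_+}(D>y)-\mathbb P_{\mu_-}(D>y)\big|\ge\frac{\sqrt{\Lambda_{n,d}/2}}{2n}\ge\frac{(N')^{-\rho/2}}{Cn^{3/2}} .$$

Let $c$ be the midpoint of these two tail probabilities. The two expected profits are concave in $x$, with slopes $g/2$ and $-g/2$ on $[y,y+1]$. An order on the wrong side of $y+1/2$ thus loses at least $g/4$.

Assign $\mu_+$ or $\mu_-$ to each category by independent fair coins. By (3), the learner chooses the wrong side in each category with probability at least $3/8$. Its expected loss is at least $3g/32$. $\blacksquare$

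For fixed $\rho$, take $n$ polylogarithmic in $N'$ and large enough for Theorem 3. The two theorems then show that the rate $(\log|\Theta|/N)^{\rho/2}$ is optimal for policy learning, up to logarithms.

Some condition on $m_0$ is also necessary. With $d=m+1$, the logs under $\mu_\pm$ have identical laws, although the demand laws differ.

## 7 Conclusion

Censored history can backtest arbitrary policies even when the missing data cannot be accurately imputed for individual products. Signed weights cancel the imputation bias across the catalog, and the coverage rate determines how many products this takes.

The results assume independent products, conditionally independent outcomes within streams, and coverage of nearly every product. They are statistical guarantees and do not address the convergence of gradient training. We have not optimized the constants, the threshold $m_0$ or the exponent in Theorem 2, and the weights in that theorem come from an existence argument. The optimal exponent for general outcome spaces remains open here.

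## Appendix A: Proofs

### A.1 Branching with Complex Probabilities

We identify a power series in $z$ with its sequence of coefficients. For $r>0$ and $\operatorname{Re}s>-1/2$, define

$$\chi_s(z)=\frac{1-z}{1+s(1-z)},\qquad\psi_s=1-\frac{\chi_s}r,\qquad Q_{s,\lambda}=e^{-\lambda\chi_s}.$$

These functions are holomorphic in a neighborhood of the closed unit disc, and

$$Q_{0,\lambda}=\mathrm{Poi}(\lambda),\qquad\mathbb E_{Z\sim\mathrm{Poi}(r\lambda)}\psi_s^Z=Q_{s,\lambda}.\tag{7}$$

Moreover,

$$\psi_s(z)=1-\frac1{r(1+s)}+\frac1{r(1+s)^2}\sum_{l\ge1}\Big(\frac s{1+s}\Big)^{l-1}z^l .$$

For $r<1$ and real $s\ge1/r-1$, this is a probability law, the linear-fractional offspring law of [14]. It replaces each logged event by a random number of copies with mean $1/r$. The target $s=0$ lies outside this range, so we reach it by analytic continuation.

**Lemma 3.** *Let $B=1+2|s|$. Uniformly over integers $Z\ge0$ and reals $\lambda\ge0$:*

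*(a) If $\omega:=1+2\operatorname{Re}s-1/r>0$, then $\|\psi_s^Z\|_1\le C(B^2/\omega)^3$.*

*(b) If $\operatorname{Re}s>-1/2$, then $\|Q_{s,\lambda}\|_1\le C\big(B^2/(1+2\operatorname{Re}s)\big)^3$.*

*(c) If $|s|\le1/8$, then $\|Q_{s,\lambda}\|_1\le e^{C|s|^2}$.*

**Proof:** (a) We use the Carlson–Beurling argument from the stability theory of difference schemes [3]. Assume $Z\ge1$, since $Z=0$ is trivial. Put $\Gamma=B^2/\omega\ge B$ and $\mu=Z/r$.

On the circle $z=e^{\mathrm it}$ with $|t|\le\pi$, write $u=|1-z|$ and $E=1+s(1-z)$. Then

$$\frac{2|t|}\pi\le u\le|t|,\qquad\frac{1+2\operatorname{Re}s}B\le|1+s|-|s|\le|E|\le B .$$

For $z\ne1$ we have $\operatorname{Re}(1/\chi_s)=1/2+\operatorname{Re}s$, so

$$|\psi_s|^2=1-\frac\omega r|\chi_s|^2\le1-\frac{u^2}{r\Gamma}.$$

In particular $u^2\le r\Gamma$, and $|\psi_s|^{2Z}\le|\psi_s|^{2(Z-1)}\le e^{1-\mu u^2/\Gamma}$.

Let $G=\psi_s^Z$, with coefficients $G_l$. Since $\psi_s'=1/(rE^2)$,

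$$zG'-\mu G=\mu\,\psi_s^{Z-1}\Big(\frac{z-E^2}{E^2}+\frac{\chi_s}r\Big).$$

We have $|z-E^2|\le B^2u$ and $|\chi_s|/r\le Bu$, so the bracket has modulus at most $2\Gamma^2u$. Parseval's identity and Gaussian integrals now give

$$\sum_l|G_l|^2\le\min\{1,C\sqrt{\Gamma/\mu}\},\qquad\sum_l(l-\mu)^2|G_l|^2\le C\Gamma^{11/2}\sqrt\mu .$$

With $R=\max(1,\sqrt\mu)$, Cauchy–Schwarz yields

$$\|G\|_1^2\le\sum_l\frac1{R^2+(l-\mu)^2}\ \sum_l\big(R^2+(l-\mu)^2\big)|G_l|^2\le\frac5R\cdot CR\,\Gamma^6 .$$

(b) The series $Q_{s,\lambda}$ does not depend on $r$. Apply (7) and part (a), and let $r\to\infty$.

(c) The case $\lambda=0$ is trivial. By (b), $\|Q_{s,\lambda}\|_1\le C$ for $|s|\le1/4$. Cauchy's estimates then bound the remainder of the first-order Taylor expansion in $s$ by $C|s|^2$ for $|s|\le1/8$.

The derivative at $s=0$ is $\lambda(1-z)^2e^{-\lambda(1-z)}$. Its density with respect to $\mathrm{Poi}(\lambda)$ is $V(l)=((l-\lambda)^2-l)/\lambda$, which has $\mathbb EV=0$ and $\mathbb EV^2=2$. Hence

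$$\|Q_{s,\lambda}\|_1\le\mathbb E|1+sV|+C|s|^2\le\sqrt{1+2|s|^2}+C|s|^2 .\qquad\blacksquare$$

### A.2 Proof of Proposition 1

**Proof:** Fix $\lambda$ and a real function $f$ on $\mathbb Z_{\ge0}^k$ with $|f|\le1$. Let $F(s)$ be the sum of $f$ against $\bigotimes_{j\le k}Q_{s,\lambda_j}$. By Lemma 3(b) and Vitali's theorem, $F$ is holomorphic for $\operatorname{Re}s>-1/2$. We must approximate $F(0)$ with a kernel that depends on neither $f$ nor $\lambda$.

*First kernel.* For a number $u>0$ chosen below, set

$$\vartheta=\frac k{4(k+\ell)},\qquad s_-=-\frac12+\vartheta,\qquad s_+=s_-+\frac1{2r},\qquad\kappa(s)=\frac{e^{us}}{s(1+s)^{6k+1}} .$$

For $\operatorname{Re}s>-1/2$ we have $|s|\le|1+s|$ and $1+2|s|\le4|1+s|$. Lemma 3 therefore gives the bound $(C/\vartheta^3)^k|1+s|^{6k}$ for two quantities: $|F(s)|$ when $\operatorname{Re}s\ge s_-$, and $\|\bigotimes_j\psi_s^{Z_j}\|_1$ when $\operatorname{Re}s=s_+$.

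In particular, $F\kappa=O(|s|^{-2})$ at infinity in the strip between the two lines. The only pole in the strip is at zero, so the residue theorem gives

$$F(0)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=s_+}F\kappa\,ds-\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=s_-}F\kappa\,ds .\tag{8}$$

Define

$$A(Z,\cdot)=\operatorname{Re}\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=s_+}\Big(\bigotimes_j\psi_s^{Z_j}\Big)\kappa(s)\,ds .$$

By (7) and Fubini's theorem, this kernel reproduces the real part of the first term in (8).

On both lines $|\operatorname{Re}s|\ge\vartheta$, so $\int|ds|/|s(1+s)|\le\pi/\vartheta$. Put $\Xi=(C/\vartheta)^{4k}$. The kernel then has norm at most $M=\Xi e^{us_+}$, and the second term in (8) has modulus at most $\Xi e^{us_-}$. Choose $u$ so that $\Xi e^{us_-}=\epsilon$. Then

$$\log\frac M\epsilon=\frac u{2r}=\frac{\ell+\log\Xi}{r(1-2\vartheta)}\le\frac{\ell+k+2\log\Xi}r\le\frac{\ell+Ck\log(2+\ell/k)}r .$$

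*Second kernel.* Let $r\ge0.99$ and $s_0=1/r-1$, so that $10s_0\le1/8$. Take the nodes $s_t=s_0(1+t/d)$ for $0\le t\le d$. Let $w_t$ be their Lagrange weights for evaluation at zero, and define

$$A(Z,\cdot)=\sum_{t=0}^dw_t\bigotimes_j\psi_{s_t}^{Z_j}.$$

Each tensor product is a probability law, so the norm of the kernel is at most

$$\sum_t|w_t|\le\sum_t\frac{(2d)^d}{t!(d-t)!}\le(4e)^d .$$

Let $\Pi(s)=\prod_t(s-s_t)$. Hermite's interpolation formula [17, Chapter 11] and Lemma 3(c) give

$$\Big|F(0)-\sum_tw_tF(s_t)\Big|=\Big|\frac1{2\pi\mathrm i}\oint_{|s|=10s_0}\frac{\Pi(0)}{\Pi(s)}\frac{F(s)}s\,ds\Big|\le4^{-(d+1)}e^{Cks_0^2}.$$

Taking $d=\lceil\ell+Cks_0^2\rceil$ makes the error at most $\epsilon$, and gives $\log(M/\epsilon)\le C(\ell+k(1-r)^2)$. $\blacksquare$

### A.3 Proof of Lemma 2

**Proof:** The variable $q$ has the $\mathrm{Beta}(1/2,1/2)$ law, and $\cos d\phi$ is its orthogonal polynomial of degree $d$. Draw $q'$ from the posterior given $B_m$, and define $\mathcal Tu(q)=\mathbb E[u(q')\mid q]$. This operator is self-adjoint because $(q,q')$ is exchangeable.

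The Beta moment formula gives

$$\mathbb E[(q')^d\mid B_m]=\prod_{t<d}\frac{B_m+1/2+t}{m+1+t}.$$

Thus $\mathcal T$ maps $q^d$ to $\Lambda_{m,d}\,q^d$ plus terms of lower degree. By self-adjointness, $\cos d\phi$ is an eigenfunction with eigenvalue $\Lambda_{m,d}$. Therefore

$$\mathbb Er_m^2=\mathbb E[\cos d\phi\cdot\mathcal T\cos d\phi]=\Lambda_{m,d}/2 .$$

For $d>m$ the product defining $\Lambda_{m,d}$ is zero. For $d\le m$, each factor equals $(1-x)/(1+x)\le e^{-2x}$ with $x=(2t+1)/(2m+1)$. Multiplying these bounds gives the stated inequality. $\blacksquare$
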